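\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fkm}{f_{\rm km}}
\newcommand{\rdc}{r_{\rm DC}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sharp Error Bounds and Exact Penalty Thresholds\\
for Riemannian K-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

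\begin{document}
\maketitle

\begin{abstract}
K-means is a basic tool for grouping data in signal processing and machine
learning. In this paper, we consider its cardinality-constrained Riemannian
formulation with $n$ samples and $K$ clusters. Xu et al.\ recently gave a global
error bound for this formulation, with constant $8K\sqrt{nK}$, in terms of a
difference-of-convex (DC) residual. We show that the best constant is at most
$3\sqrt{n-K+1}$ and equals $2\sqrt2\sin(\pi/16)\sqrt{n-K+1}+\mathcal O(1)$,
uniformly in $K$. We then prove that the DC penalty is exact once its parameter
exceeds $\sqrt{n-K+1}\,\Delta^2/2$, where $\Delta$ is the diameter of the data.
This threshold is smaller than the known one by a factor of at least $8K^2$ and
is optimal in the worst case up to an additive term $\Delta^2/2$. Finally, we show
that a convex penalty on the same manifold is exact above the asymptotically
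optimal threshold $\Delta^2/4$, which involves neither $n$ nor $K$.
\end{abstract}

\section{Introduction}
K-means clustering is a standard way of summarizing unlabeled data in signal
processing and machine learning. Given $n$ samples, it asks for $K$ groups whose
total within-group squared deviation is as small as possible. The problem is
NP-hard \cite{aloise}, and local methods such as Lloyd's algorithm \cite{lloyd}
may stop at poor partitions. This has led to interest in continuous models that
have exactly the same solutions as K-means.

One family of such models lives on the manifold of matrices with orthonormal
columns that have the all-ones vector in their range. The work \cite{carson}
described partitions as the nonnegative points of this manifold. The work
\cite{huang} described them, up to column signs, as its sparsest points and used
an $\ell_1$ regularizer. More recently, Xu, Jiang, Zhang, Liu, and So \cite{xu}
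penalized the difference-of-convex (DC) sparsity residual of \cite{gotoh}. Their
global error bound, with constant $8K\sqrt{nK}$, makes the penalty exact for
parameters above $8K^2\sqrt n\norm{\bA}_2^2$, where $\bA$ is the data matrix.
However, both quantities grow quickly with $K$, although the model is aimed at
problems with many clusters. The experiments in \cite{xu} use a parameter that is
$4\times10^6$ times smaller than this threshold.

Error bounds and exact penalties are also available for nonnegative orthogonality
constraints \cite{jiang}, sign-constrained Stiefel manifolds \cite{chen}, and
constant modulus sets \cite{liu1,liu2}, but these concern other feasible sets and
residuals. The work \cite{he} treats general manifold problems with additional
constraints and obtains the existence of a threshold under metric subregularity.
To our knowledge, the constants in \cite{xu} are the best ones known for the DC
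model, and no lower bounds have been given. We therefore ask how small the error
bound constant and the penalty parameter can be.

\emph{The main contribution of this paper is to determine both quantities,
including their leading constants, for all $n\geq K\geq2$.} Both are of order
$\sqrt{n-K+1}$, so the growth in $K$ disappears entirely. The usual route from an
error bound to exactness passes through a Lipschitz constant of the objective
\cite{liu1,xu}. We instead round a point of the manifold to a set of cluster
centers and compare objective values directly. This replaces the spectral norm of
the data by its diameter. \emph{The same argument shows that the concave part of
the penalty can be avoided:} the sum of the squared $\ell_1$ norms of the columns
is an exact convex penalty. This regularizer is the exclusive lasso of
\cite{zhou}. It was applied to binary indicator matrices in \cite{chang} for a
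different purpose, namely to balance cluster sizes.

\section{K-Means and Its Exact Penalty Formulations}
In this section, we review the constrained model and then state our results for
the DC penalty and for the convex penalty. The proofs are given in
Sections~\ref{sec:eb}--\ref{sec:worst} and do not use the results of \cite{xu}.

\subsection{Constrained Formulation}
The rows of $\bA\in\R^{n\times d}$ are the samples $\ba_1,\ba_2,\ldots,\ba_n$. We
assume that $n\geq K\geq2$ and put
\[
 N:=n-K+1,\qquad \Delta:=\max_{i,i'}\norm{\ba_i-\ba_{i'}}.
\]
Thus, $N$ is the largest possible size of a cluster. We write $\norm{\cdot}$ for
the Euclidean or Frobenius norm, $\norm{\cdot}_2$ for the spectral norm,
$\norm{\cdot}_1$ for the entrywise $\ell_1$ norm, and $\norm{\cdot}_0$ for the
number of nonzero entries. Further, $[m]:=\{1,2,\ldots,m\}$, $\one$ is the
all-ones vector, and $\one_C$ is the indicator vector of a set $C$. Define
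\[
 \Fcal:=\{\bX\in\R^{n\times K}\mid\bX^\top\bX=\bI_K,\ \bX\bX^\top\one=\one\},
 \qquad \Xcal:=\{\bX\in\Fcal\mid\norm{\bX}_0=n\}.
\]
The formulation of K-means in \cite{huang} reads
\begin{equation}\label{eq:km}
 \min_{\bX\in\Xcal}\ \fkm(\bX):=-\norm{\bA^\top\bX}^2.
\end{equation}
A matrix in $\Fcal$ has no zero row. A matrix in $\Xcal$ therefore has one nonzero
entry in each row, and $\bX\bX^\top\one=\one$ forces each column to be constant on
its support. Hence $\Xcal$ consists of the matrices with columns
$\pm\one_{C_j}/\sqrt{|C_j|}$, where $C_1,C_2,\ldots,C_K$ partition $[n]$ into
nonempty sets. The K-means cost of this partition is $\norm{\bA}^2+\fkm(\bX)$.

\subsection{DC Penalty Formulation}
Let $\norm{\bX}_{[n]}$ be the sum of the $n$ largest absolute entries of $\bX$,
and let $\rdc(\bX):=\norm{\bX}_1-\norm{\bX}_{[n]}$. On $\Fcal$, this residual
vanishes precisely on $\Xcal$. The model proposed in \cite{xu} is
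\begin{equation}\label{eq:dc}
 \min_{\bX\in\Fcal}\ \fkm(\bX)+\tau\,\rdc(\bX),
\end{equation}
where $\tau>0$. Denote by $\kappa(n,K)$ the smallest constant such that
\[
 \dist(\bX,\Xcal)\leq\kappa(n,K)\,\rdc(\bX)\quad\text{for all }\bX\in\Fcal,
\]
with the distance taken in the Frobenius norm. In this notation,
\cite[Theorem~1]{xu} states that $\kappa(n,K)\leq8K\sqrt{nK}$. Our first result
identifies $\kappa(n,K)$ up to a bounded additive error. Let
\[
 \gamma:=2\sqrt2\,\sin(\pi/16)=0.5517\ldots,\qquad\text{so that }
 \gamma^2=0.3044\ldots.
\]

\begin{theorem}[Sharp global error bound]\label{thm:eb}
There is an absolute constant $c_0$ such that, for all $n\geq K\geq2$,
\[
 \gamma\sqrt N\ \leq\ \kappa(n,K)\ \leq\ \min\{3\sqrt N,\ \gamma\sqrt N+c_0\}.
\]
\end{theorem}

The constant $c_0$ comes from a compactness argument, and we do not compute it.
Our second result locates the worst-case penalty threshold in an interval of
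length $\Delta^2/2$.

\begin{theorem}[Sharp exact penalization]\label{thm:dc}
If $\tau>\frac12\sqrt N\Delta^2$, then the global minimizers of \eqref{eq:dc} are
exactly those of \eqref{eq:km}. Conversely, for all $n>K\geq2$, there are data
with $\Delta>0$ and a global minimizer of \eqref{eq:km} that is not a local
minimizer of \eqref{eq:dc} for any $\tau\leq\frac12(\sqrt N-1)\Delta^2$.
\end{theorem}

Since $\ba_i-\ba_{i'}=\bA^\top(\one_{\{i\}}-\one_{\{i'\}})$, we have
$\Delta^2\leq2\norm{\bA}_2^2$. In particular, $\tau>\sqrt N\norm{\bA}_2^2$
suffices, whereas \cite[Theorem~2]{xu} requires
$\tau>8K^2\sqrt n\norm{\bA}_2^2$. The gain can be much larger than $8K^2$: for
samples in a fixed bounded set, $\Delta$ stays bounded while $\norm{\bA}_2^2$ may
grow linearly in $n$.

\subsection{Convex Penalty Formulation}
Let $\bx_1,\bx_2,\ldots,\bx_K$ be the columns of $\bX$. We also consider
\begin{equation}\label{eq:cvx}
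 \min_{\bX\in\Fcal}\ \fkm(\bX)+\tau\sum_{j=1}^K\norm{\bx_j}_1^2,
\end{equation}
in which the nonsmooth term is convex.

\begin{theorem}[Exact convex penalization]\label{thm:cvx}
If $\tau>\frac14\Delta^2$, then the global minimizers of \eqref{eq:cvx} are
exactly those of \eqref{eq:km}. Conversely, for all $n>K\geq2$, there are data
with $\Delta>0$ for which this fails whenever
$\tau\leq\frac14(1-N^{-1/2})\Delta^2$.
\end{theorem}

\section{Error Bound Analysis}\label{sec:eb}
In this section, we prove the upper bounds in Theorem~\ref{thm:eb}. We first
obtain the explicit bound, then analyze columns with small supports, and finally
combine the two to get the constant $\gamma$.

\subsection{Explicit Bound}\label{sec:explicit}
For a unit vector $\bu$ and an index set $C$, define
\[
 \chi(\bu,C):=|\one_C^\top\bu|/\sqrt{|C|},\qquad
 \omega(\bu,C):=\sqrt{2-2\chi(\bu,C)},
\]
with $\chi(\bu,\emptyset):=0$. Note that $1-\chi^2\leq\omega^2\leq2(1-\chi^2)\leq2$.
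For $C\neq\emptyset$, $\omega(\bu,C)$ is the distance from $\bu$ to
$\{\pm\one_C/\sqrt{|C|}\}$. Thus, $\dist(\bX,\Xcal)^2$ is the minimum of
$\sum_j\omega(\bx_j,C_j)^2$ over partitions of $[n]$ into $K$ nonempty sets.

Fix $\bX\in\Fcal$ and write $r:=\rdc(\bX)$. Column signs play no role in our
results, so we assume that $s_j:=\one^\top\bx_j\geq0$ for all $j$. Let $S$ be the
set of positions of $n$ entries of largest magnitude; these entries are nonzero.
For columns $j$ and rows $i$, set
\begin{gather*}
 S_j:=\{i\mid(i,j)\in S\},\qquad k_j:=|S_j|,\qquad
 r_j:=\sum_{i\notin S_j}|X_{ij}|,\qquad \ell_j:=\norm{\bx_j}_1,\\
 t_i:=|\{j\mid(i,j)\in S\}|,\qquad
 \rho_i:=\sum_{j:(i,j)\notin S}s_j|X_{ij}|,\qquad
 \rho:=\sum_i\rho_i=\sum_js_jr_j.
\end{gather*}
Then $r=\sum_jr_j$. The constraints and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:basic}
 \sum_js_jX_{ij}=1,\qquad \sum_js_j^2=\sum_jk_j=\sum_it_i=n,\qquad
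 s_j\leq\ell_j\leq\sqrt{k_j}+r_j.
\end{equation}
Let $z$ be the number of rows with $t_i=0$, so that $z=\sum_{i:t_i\geq1}(t_i-1)$.
By \eqref{eq:basic},
\begin{equation}\label{eq:rows}
 \Big|1-\sum_{j:(i,j)\in S}s_jX_{ij}\Big|\leq\rho_i,\qquad\text{and hence}\qquad
 z+\sum_{i:t_i\geq1}\rho_i\leq\rho.
\end{equation}
Let $z_0$ be the number of columns with $k_j=0$. Each of them has $r_j\geq1$, so
$z_0\leq\lfloor r\rfloor$. Since $\sum_{j:k_j\geq2}(k_j-1)=N-1+z_0$, we have
$k_j\leq N+z_0$ for all $j$, and therefore
\begin{equation}\label{eq:rho}
 \rho\leq r\max_js_j\leq\big(\sqrt{N+\lfloor r\rfloor}+r\big)\,r.
\end{equation}

We call column $j$ \emph{isolated} if $k_j\geq1$ and $t_i=1$ for all $i\in S_j$.
The number of other columns is at most $z_0+\sum_{i:t_i\geq2}t_i\leq z_0+2z$. Let
$\bar\bx_j$ be $\bx_j$ with its entries outside $S_j$ set to zero, and note that
$1-\norm{\bar\bx_j}^2\leq r_j^2$. For an isolated column, put
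$\hat\bx_j:=\bar\bx_j/\norm{\bar\bx_j}$ and $E_j:=\sum_{i\in S_j}\rho_i$. Then
\eqref{eq:rows} yields
\begin{equation}\label{eq:Ej}
 \norm{\one_{S_j}-s_j\bar\bx_j}_1\leq E_j,\qquad
 \sum_{j\text{ isolated}}E_j\leq\rho-z.
\end{equation}
The squared distance from $\one_{S_j}$ to the line spanned by $\hat\bx_j$ is
$k_j(1-\chi(\hat\bx_j,S_j)^2)$. It is at most $E_j^2$, and it is zero if $k_j=1$.
As $\chi(\bx_j,S_j)=\norm{\bar\bx_j}\chi(\hat\bx_j,S_j)$, every isolated column
satisfies
\begin{equation}\label{eq:iso}
 \omega(\bx_j,S_j)^2\leq2r_j^2+\min\{2,\ E_j^2,\ 2E_j^2/k_j\}.
\end{equation}

\begin{lemma}[Distance estimates]\label{lem:crude}
Every $\bX\in\Fcal$ satisfies
\begin{align}
 \dist(\bX,\Xcal)^2&\leq2(N-1)+4r^2,\label{eq:B1}\\
 \dist(\bX,\Xcal)^2&\leq4\min\{\rho,\rho^2\}+2r^2+4\lfloor r\rfloor.\label{eq:B2}
\end{align}
\end{lemma}

\begin{proof}
Let $G:=\{j\mid k_j=1,\ r_j^2<1/2\}$. If $j\in G$ and $S_j=\{i\}$, then
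$X_{ij}^2\geq1-r_j^2>1/2$ and $\omega(\bx_j,S_j)^2\leq2r_j^2$. The rows of $\bX$
have norm at most one, so these singletons are distinct. Extend them arbitrarily
to a partition into $K$ nonempty sets; if $G=[K]$, then $n=K$ and no row is left
over. Each column outside $G$ contributes at most $2$, and at most $N-1+z_0$
columns have $k_j\geq2$. The total is thus at most
\[
 2(N-1)+4z_0+\sum_{j\notin G:\,k_j=1}2+\sum_{j\in G}2r_j^2
 \leq2(N-1)+4\sum_jr_j^2,
\]
which proves \eqref{eq:B1}.

Next, let $B$ be the set of non-isolated columns. We have
$\sum_{j\in B}(k_j-1)\geq-z_0$, while $\sum_{j\in[K]}(k_j-1)\geq0$. After adding
to $B$ at most $z_0$ isolated columns with $k_j\geq2$, we obtain
$\sum_{j\in B}k_j\geq|B|$ and $|B|\leq2z+2z_0$. Take $C_j=S_j$ for $j\notin B$, and
split the remaining $\sum_{j\in B}k_j$ rows into $|B|$ nonempty sets. By
\eqref{eq:Ej}, \eqref{eq:iso}, and $\min\{2,E_j^2\}\leq2E_j$,
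\[
 \dist(\bX,\Xcal)^2\leq4z+4z_0+2r^2+\min\{2(\rho-z),(\rho-z)^2\}.
\]
This implies \eqref{eq:B2}, because $z\leq z^2$, $z\leq\rho$, and
$z_0\leq\lfloor r\rfloor$.
\end{proof}

The bound $\kappa(n,K)\leq3\sqrt N$ follows. Indeed, if $N=1$ or $r\geq1/2$, then
\eqref{eq:B1} gives $\dist(\bX,\Xcal)^2\leq(8N-4)r^2$. If $N\geq2$ and $r<1/2$,
then \eqref{eq:rho} and \eqref{eq:B2} give
$\dist(\bX,\Xcal)^2\leq(4N+4\sqrt N+3)r^2\leq9Nr^2$.

\subsection{Rounding of Small Clusters}
When $N$ is large, columns with large supports are rounded almost without error,
and the constant is decided by the other columns. We describe these through the
following auxiliary problem. Let $\bU=[\bu_1,\bu_2,\ldots,\bu_p]\in\R^{q\times p}$
have orthonormal columns and no zero row. Define
\[
 \be:=\one-\bU\bU^\top\one,\qquad E:=\sum_i\min\{1,|e_i|\},\qquad
 \zeta:=\norm{\bU}_0-q,\qquad c(\bU):=\zeta+E.
\]
Let $\delta(\bU)^2$ be the minimum of $\sum_j\omega(\bu_j,C_j)^2$ over pairwise
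disjoint sets $C_j\subseteq[q]$, which may be empty and need not cover $[q]$.

\begin{lemma}[Small-cluster bound]\label{lem:small}
We have $\delta(\bU)^2\leq0.3\,c(\bU)\max\{c(\bU),1\}$. If $p=1$, then also
$\delta(\bU)\leq\gamma\,c(\bU)$.
\end{lemma}

\begin{proof}
Write $c=c(\bU)$, $\delta=\delta(\bU)$, and $D:=\norm{\be}^2$. Since $\be$ is an
orthogonal projection of $\one$,
\[
 D=q-\norm{\bU^\top\one}^2=\sum_ie_i=\sum_i(2e_i-e_i^2).
\]
If all $|e_i|\leq1$, then $D\leq\min\{E,E^2\}$. Otherwise $E\geq1$, and
$2e_i-e_i^2\leq\min\{1,2|e_i|\}$ gives $D\leq2E-1$. In both cases,
\begin{equation}\label{eq:D}
 D\leq E^2\qquad\text{and}\qquad D\leq\max\{E,2E-1\}.
\end{equation}
Join two columns by an edge if their supports meet. The connected components
occupy disjoint sets of rows, so $c$ is additive and $\delta^2$ is subadditive
over them. As $c\max\{c,1\}$ is superadditive, we may assume that the graph is
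connected. We show that $\delta^2\leq0.3c^2$, which implies both assertions, in
every case except that of a positive vector in $\R^2$. In Cases 1 and 2, we write
$\bu=\bu_1$, assume that $s:=\one^\top\bu\geq0$, and note that $c=E$.

\smallskip\noindent\emph{Case 1: $p=1$ and $\bu$ has a negative entry.}
Let $P$ be the set of indices of positive entries, $q_+:=|P|\geq1$, and
$q_-:=q-q_+\geq1$. We have $e_i\leq1$ on $P$ and $e_i\geq1$ off $P$. Since
$\one_P^\top\bu\geq s$,
\[
 \chi(\bu,P)^2\geq\frac{s\,\one_P^\top\bu}{q_+}
 =1-\frac1{q_+}\sum_{i\in P}e_i\geq1-\frac{E-q_-}{q_+}.
\]
Thus $\delta^2\leq2(E-q_-)/q_+\leq E^2/(2q_+q_-)$, which suffices unless
$q_+=q_-=1$. In that case, up to order, $\bu=(\alpha,-\beta)^\top$ with
$\alpha\geq\beta>0$. Then $E=1+\beta^2+\alpha\beta\geq1+2\beta^2$ and
$\delta^2\leq2-2\alpha\leq2\beta^2\leq E^2/4$.

\smallskip\noindent\emph{Case 2: $p=1$ and $\bu$ is positive.}
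Here $e_i<1$ for all $i$, so $D=\sum_ie_i\leq E$. Since $\chi(\bu,[q])^2=1-D/q$,
\begin{equation}\label{eq:full}
 \delta^2\leq\frac{2D/q}{1+\sqrt{1-D/q}}.
\end{equation}
If $q=1$, then $\delta=0$. If $q\geq4$, then \eqref{eq:full} gives
$\delta^2\leq E/2\leq E^2/4$ for $E\geq2$, and
$\delta^2\leq E^2/(2+\sqrt2)\leq0.3E^2$ for $E\leq2$.

Let $q=3$. As $0<su_i\leq\sqrt3$, we have $E=\norm{\be}_1$. The positive and
negative parts of $\be$ have $\ell_1$ norms $(E\pm D)/2$. Hence
$D\leq(E^2+D^2)/2$, that is, $E^2\geq D(2-D)$. If $D\leq3/4$, then
\eqref{eq:full} gives $\delta^2\leq0.36D\leq0.3E^2$. If $D>3/4$, then
$E^2\geq\max\{D(2-D),D^2\}\geq15/16$. Sort the entries so that
$u_1\geq u_2\geq u_3>u_4:=0$, and let $\chi_*:=\max_m\chi(\bu,[m])$. Summation by
parts and the Cauchy--Schwarz inequality yield
\[
 1=\sum_{m=1}^3(u_m-u_{m+1})\sum_{i\leq m}u_i
 \leq\chi_*\sum_{m=1}^3u_m\big(\sqrt m-\sqrt{m-1}\big)\leq1.13\,\chi_*.
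\]
Therefore $\delta^2\leq2-2/1.13<0.24<0.3E^2$.

Let $q=2$, and write $\bu=(\cos\theta,\sin\theta)^\top$ with
$0<\theta\leq\pi/4$. Then
$\be=(\cos\theta-\sin\theta)(-\sin\theta,\cos\theta)^\top$ and $E=\cos2\theta$.
With $\phi:=\min\{\theta,\pi/4-\theta\}\leq\pi/8$, we have $E\geq\sin2\phi$ and
\[
 \delta\leq2\sin(\phi/2)=\frac{\sin2\phi}{2\cos(\phi/2)\cos\phi}
 \leq\frac{E}{2\cos(\pi/16)\cos(\pi/8)}=\gamma E.
\]
Moreover, $\delta\leq2\sin(\pi/16)=\gamma/\sqrt2$, so
$\delta^2\leq\gamma^2E/\sqrt2\leq0.3E$. Both assertions hold.

\smallskip\noindent\emph{Case 3: $p\geq2$ and $c\geq3$.}
The supports of two orthogonal vectors cannot meet in exactly one row, a standard
observation on sparse orthogonal matrices \cite{beasley}. Adding the columns one
at a time in a connected order gives $\zeta\geq2(p-1)$. The trivial bound
$\delta^2\leq2p$ therefore suffices if $p\geq4$, or if $p=3$ and $c\geq4.5$.

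For the remaining cases, note that
$\sum_j(\norm{\bu_j}_0-(\one^\top\bu_j)^2)=\zeta+D$, and pick a column whose term
is at most $(\zeta+D)/p$. Assign to it the index of an entry of largest magnitude
if $\norm{\bu_j}_0\leq2$, and its support otherwise. Assign the empty set to the
other columns. We get $\delta^2\leq2p-2\chi$ for some $\chi\geq0$ with
\[
 \chi^2\geq\min\{1/2,\ 1-(\zeta+D)/(3p)\}.
\]
If $p=3$ and $c<4.5$, then $\zeta=4$ and $D<1/2$, so
$\delta^2\leq6-\sqrt2<4.8\leq0.3c^2$. If $p=2$, then \eqref{eq:D}, $\zeta\geq2$,
and $c\geq3$ give $\zeta+D\leq2c-3$. Hence $\chi^2\geq(9-2c)/6$. The right side is
at most $1/2$, so $\chi\geq\sqrt2(9-2c)/6$ and
\[
 \delta^2\leq4-\sqrt2+\tfrac{2\sqrt2}{3}(c-3)\leq2.7+1.8(c-3)\leq0.3c^2.
\]

\noindent\emph{Case 4: $p\geq2$ and $c<3$.}
Since $\zeta\geq2(p-1)$, we have $p=\zeta=2$ and $E<1$. The supports share exactly
two rows, and the restrictions of the columns to these rows are orthogonal. We can
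thus label these rows $1$ and $2$ so that $|U_{11}|\geq|U_{21}|$ and
$|U_{22}|\geq|U_{12}|$. Let $P_j$ be the rest of the support of $\bu_j$. Let $V_j$
be spanned by the restriction of $\bu_j$ to $\{1,2\}$ and the coordinate vectors
indexed by $P_j$. Then $\bu_j\in V_j$ and $V_1\perp V_2$. Let $\eta_j$ be the norm
of the projection of $\be$ onto $V_j$, so that $\eta_1^2+\eta_2^2\leq D\leq E^2<1$.
We claim that
\begin{equation}\label{eq:claim}
 \chi(\bu_j,C_j)\geq1/\sqrt2-0.4\eta_j\quad\text{for some }
 C_j\subseteq P_j\cup\{j\}.
\end{equation}
This gives $\delta^2\leq4-2\sqrt2+0.8\sqrt2E\leq1.2+1.2E\leq0.3c^2$, as required.

By symmetry, it suffices to treat $j=1$. Put $m:=|P_1|$. An entry of $\bu_1$ of
largest magnitude lies in $P_1\cup\{1\}$, so a singleton achieves
$\chi\geq1/\sqrt{m+2}$. This proves \eqref{eq:claim} if $m=0$, if $m=1$ and
$\eta_1\geq1/3$, and if $m=2$ and $\eta_1\geq0.6$.

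Otherwise, write the direction of $(U_{11},U_{21})$ as $\pm(\cos\theta,\sin\theta)$
with $|\theta|\leq\pi/4$, and let $w:=\cos\theta+\sin\theta\in[0,\sqrt2]$. The
projection $\by$ of $\one$ onto $V_1$ has entries $w\cos\theta$ and $w\sin\theta$
in rows $1$ and $2$ and ones on $P_1$, so $\norm{\by}^2=m+w^2$. One of the sets
$C=P_1$ and $C=P_1\cup\{1\}$ satisfies $\chi(\by/\norm{\by},C)^2\geq2/3$. Indeed,
the first does if $w^2\leq m/2$. If $w^2>m/2$, then the second gives
\[
 \frac{(m+w\cos\theta)^2}{(m+1)(m+w^2)}\geq
 \begin{cases}
 (m+1)/(m+2)\geq2/3, & \text{if }\theta\geq0,\text{ as }w\cos\theta\geq1,\\
 (m+w^2)/(m+1)\geq3/4, & \text{if }\theta<0,\text{ as }\cos\theta\geq w.
 \end{cases}
\]
The projection of $\be$ onto $V_1$ is $\by-(\bu_1^\top\by)\bu_1$. Thus, the angle
between the lines spanned by $\by$ and $\bu_1$ has sine
$\eta_1/\norm{\by}\leq\eta_1/\sqrt m$. The triangle inequality for angles yields
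\[
 \chi(\bu_1,C)\geq h(\eta_1/\sqrt m),\qquad
 h(x):=\big(\sqrt{2(1-x^2)}-x\big)/\sqrt3.
\]
The function $\eta\mapsto h(\eta/\sqrt m)-1/\sqrt2+0.4\eta$ is concave and
positive at $0$. It is also positive at $\eta=1/3$ for $m=1$ (where
$h=1/\sqrt3$), at $\eta=0.6$ for $m=2$ (where $h>0.49$), and at $\eta=1$ for
$m\geq3$ (where $h\geq1/3$). This proves \eqref{eq:claim} in all remaining cases.
\end{proof}

\subsection{Sharp Leading Constant}
We are now in a position to prove that $\kappa(n,K)\leq\gamma\sqrt N+c_0$. Suppose
that no such $c_0$ exists. Then there is a sequence of triples $(n,K,\bX)$ with
$\bX\in\Fcal$, $r>0$, $\dist(\bX,\Xcal)\geq\gamma\sqrt Nr$, and
\begin{equation}\label{eq:contra}
 \dist(\bX,\Xcal)/r-\gamma\sqrt N\to\infty.
\end{equation}
We suppress the sequence index. The constants in $\mathcal O(\cdot)$ below depend
neither on this index nor on $j$.

The bound $\kappa(n,K)\leq3\sqrt N$ forces $N\to\infty$, and then \eqref{eq:B1}
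gives $r=\mathcal O(1)$. By \eqref{eq:rho} and \eqref{eq:B2}, we get
$Nr^2=\mathcal O(\sqrt Nr)$. After discarding finitely many terms, we thus have
\begin{equation}\label{eq:scales}
 r=\mathcal O(N^{-1/2}),\qquad z_0=0,\qquad \rho\leq\sqrt Nr+r^2=\mathcal O(1).
\end{equation}
The same two inequalities give $\gamma^2N\leq4\max_js_j^2+2$. By \eqref{eq:basic},
there is eventually a column $j_*$ with $k_{j_*}\geq N/20$. This column will
receive all leftover rows.

\smallskip\noindent\emph{Step 1: isolated columns.}
Let $j$ be isolated. If $k_j\geq7$, take $C_j:=S_j$. Otherwise, let $C_j$ minimize
$\omega(\bx_j,\cdot)$ over the nonempty subsets of $S_j$. We claim that
\begin{equation}\label{eq:isosharp}
 \omega(\bx_j,C_j)\leq\gamma E_j+\mathcal O(r_j),\qquad
 \omega(\bx_j,C_j)^2\leq0.3E_j\max\{\rho,1\}+\mathcal O(r_j).
\end{equation}
For $k_j\geq7$, this follows from \eqref{eq:iso}, $2/7<0.3<\gamma^2$, and
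$E_j\leq\rho$. For $k_j\leq6$, regard $\hat\bx_j$ as a one-column matrix with row
set $S_j$. We have $s_j=\one^\top\hat\bx_j+\mathcal O(r_j)$ and
$\norm{\bar\bx_j-\hat\bx_j}=\mathcal O(r_j)$, so \eqref{eq:Ej} gives
$c(\hat\bx_j)\leq E_j+\mathcal O(r_j)$. Also,
$\norm{\bx_j-\hat\bx_j}^2=2-2\norm{\bar\bx_j}\leq2r_j^2$, and $\delta(\hat\bx_j)$
is attained by a nonempty set. Hence
$\omega(\bx_j,C_j)\leq\delta(\hat\bx_j)+\sqrt2r_j$, and Lemma~\ref{lem:small}
yields \eqref{eq:isosharp}.

Let $\nu:=\sum_{j\text{ isolated}}|S_j\setminus C_j|$ be the number of rows
dropped in this step. If $C_j\neq S_j$, then the signed normalized indicators of
these two sets are at distance at least $(2-2\sqrt{5/6})^{1/2}>2/5$. By the choice
of $C_j$, this implies $\omega(\bx_j,S_j)\geq1/5$, and so
$25(2r_j^2+E_j^2)\geq1$ by \eqref{eq:iso}. Consequently,
$\nu\leq125(2r^2+\rho^2)=\mathcal O(Nr^2)$.

\smallskip\noindent\emph{Step 2: $z=0$ along a subsequence.}
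In this case all columns are isolated, and the sets $S_j$ partition $[n]$. Add the
$\nu$ dropped rows to $C_{j_*}=S_{j_*}$. This moves its normalized indicator by at
most $\sqrt{2\nu/k_{j_*}}=\mathcal O(r)$. By \eqref{eq:isosharp} and
\eqref{eq:scales},
\[
 \dist(\bX,\Xcal)\leq\sum_j\omega(\bx_j,C_j)\leq\gamma\rho+\mathcal O(r)
 \leq\gamma\sqrt Nr+\mathcal O(r),
\]
which contradicts \eqref{eq:contra}.

\smallskip\noindent\emph{Step 3: $z\geq1$ along a subsequence.}
Now $1\leq z\leq\rho=\mathcal O(1)$, and at most $2z$ columns are not isolated.
After relabeling and passing to a subsequence, we may assume that $z$ and the set
of non-isolated columns are fixed and that $\rho\to\bar\rho\geq1$. We may also
assume that each non-isolated column is either \emph{large}, meaning that
$k_j\to\infty$, or \emph{small}, meaning that $S_j$ is fixed and $\bar\bx_j$
converges. Finally, we may assume that $\rho_i$ converges and that the positions
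of $S$ in row $i$ are fixed whenever $i\in S_j$ for a small column $j$.

Since $r\to0$, the limits of the small columns are orthonormal, and their entry
sums are the limits of the $s_j$. Let $\bU$ be the matrix of these limits,
restricted to its set $I$ of nonzero rows. If there is no small column, put
$I=\emptyset$ and $c(\bU)=\delta(\bU)=0$. A row $i\in I$ with $t_i'$ nonzero
entries in $\bU$ contributes $t_i'-1+\min\{1,|e_i|\}$ to $c(\bU)$. This is at most
$t_i-1+\lim\rho_i$. Indeed, if $i\in S_j$ for a large column $j$, then
$t_i\geq t_i'+1$. Otherwise, all positions of $S$ in row $i$ lie in small columns,
so $t_i\geq t_i'$ and $|e_i|\leq\lim\rho_i$ by \eqref{eq:rows}. As $I$ is disjoint
from $S_j$ for every isolated $j$, \eqref{eq:rows} gives
\begin{equation}\label{eq:budget}
 c(\bU)+\limsup\sum_{j\text{ isolated}}E_j\leq\bar\rho.
\end{equation}

Assign to the small columns sets that attain $\delta(\bU)$, to each large column
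the set $\{i\in S_j\mid t_i=1\}$, and to the isolated columns the sets from
Step~1. These sets are disjoint and miss only $\mathcal O(1)$ rows. Add the missing
rows to $C_{j_*}$, and then move one row from $C_{j_*}$ to each empty set. The
latter does not increase $\omega$ for the receiving column, and we obtain a
partition into $K$ nonempty sets.

If $j$ is large or $j=j_*$, then $k_j\to\infty$ and $C_j$ differs from $S_j$ in
$\mathcal O(1)$ rows. Moreover, \eqref{eq:basic} gives
\[
 k_j\big(1-\chi(\bx_j,S_j)^2\big)\leq\sum_l\norm{s_l\bx_l-\one_{S_l}}^2
 =2\sum_{(i,l)\notin S}s_lX_{il}\leq2\rho.
\]
Hence $\omega(\bx_j,C_j)\to0$ for these boundedly many columns. Applying
Lemma~\ref{lem:small} to the small columns and \eqref{eq:isosharp} to the other
isolated ones, and using \eqref{eq:budget}, we find that
$\limsup\dist(\bX,\Xcal)^2\leq0.3\bar\rho^2$. However, \eqref{eq:scales} gives
$\dist(\bX,\Xcal)\geq\gamma(\rho-r^2)\to\gamma\bar\rho$. This is impossible because
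$\gamma^2>0.3$. The upper bounds in Theorem~\ref{thm:eb} are proved.\qed

\section{Exact Penalty Analysis}\label{sec:pen}
In this section, we prove the exactness assertions of Theorems~\ref{thm:dc} and
\ref{thm:cvx}. We treat the convex penalty first and then compare it with the DC
residual. We keep the notation of Section~\ref{sec:explicit} and set
\[
 J(\bX):=\norm{\bA}^2+\fkm(\bX)=\norm{\bA-\bX\bX^\top\bA}^2\geq0,\qquad
 J^\star:=\min_{\Xcal}J,\qquad \psi(\bX):=\sum_j\ell_j^2-n.
\]

\subsection{Convex Penalty}
Let $X_{ij}^\pm:=\max\{\pm X_{ij},0\}$ and $\ell_j^\pm:=\sum_iX_{ij}^\pm$. Since
$s_j=\ell_j^+-\ell_j^-$ and $\sum_js_j^2=n$,
\begin{equation}\label{eq:psi}
 \psi(\bX)=4\sum_j\ell_j^+\ell_j^-\geq0.
\end{equation}
Equality holds if and only if no column has entries of both signs. Orthogonal
columns of this kind have disjoint supports, so $\psi$ vanishes on $\Fcal$
precisely at the points of $\Xcal$.

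\begin{lemma}[Rounding to centers]\label{lem:round}
Every $\bX\in\Fcal$ satisfies $J^\star\leq J(\bX)+\frac14\Delta^2\psi(\bX)$.
\end{lemma}

\begin{proof}
As $s_j\geq0$ and $\bx_j\neq\bm0$, we have $\ell_j^+>0$. Define
$\bmu_j:=\sum_iX_{ij}^+\ba_i/\ell_j^+$. These centers lie in the convex hull of
the samples, so $\norm{\ba_i-\bmu_j}\leq\Delta$. Let
$d_i:=\min_j\norm{\ba_i-\bmu_j}^2$. Assigning each sample to a nearest center gives
at most $K$ clusters with K-means cost at most $\sum_id_i$. Splitting a cluster
does not increase the cost, so $J^\star\leq\sum_id_i$. By \eqref{eq:basic},
\[
 \sum_js_jX_{ij}\norm{\ba_i-\bmu_j}^2
 =d_i+\sum_js_jX_{ij}\big(\norm{\ba_i-\bmu_j}^2-d_i\big)
 \geq d_i-\Delta^2\sum_js_jX_{ij}^-.
\]
On the other hand, expanding the squares and using \eqref{eq:basic} gives
\[
 \sum_{i,j}s_jX_{ij}\norm{\ba_i-\bmu_j}^2
 =J(\bX)+\sum_j\norm{\bA^\top\bx_j-s_j\bmu_j}^2.
\]
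By the choice of $\bmu_j$, the vector
$\bA^\top\bx_j-s_j\bmu_j=-\sum_iX_{ij}^-(\ba_i-\bmu_j)$ has norm at most
$\Delta\ell_j^-$. Therefore
\[
 J^\star\leq J(\bX)+\Delta^2\sum_j(\ell_j^-+s_j)\ell_j^-
 =J(\bX)+\Delta^2\sum_j\ell_j^+\ell_j^-,
\]
and \eqref{eq:psi} completes the proof.
\end{proof}

The objective of \eqref{eq:cvx} equals $J+\tau\psi$ up to a constant. If
$\tau>\Delta^2/4$, then $J+\tau\psi>J^\star$ on $\Fcal\setminus\Xcal$ by
Lemma~\ref{lem:round}, while $J+\tau\psi=J$ on $\Xcal$. This proves the first
assertion of Theorem~\ref{thm:cvx}.

\subsection{DC Penalty}
\begin{lemma}[Comparison of residuals]\label{lem:compare}
If $\bX\in\Fcal$ and $r=\rdc(\bX)\leq2(\sqrt N-1)$, then $\psi(\bX)\leq2\sqrt Nr$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic},
$\psi(\bX)=\sum_j(\ell_j^2-k_j)\leq\sum_j(\ell_j+\sqrt{k_j})r_j$. Let
$r':=\sum_{j:k_j\leq1}r_j$. If $k_j\leq1$, then $\ell_j+\sqrt{k_j}\leq2+r'$.

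Now let $k_j\geq2$. Choose $\bm\sigma\in\{\pm1\}^n$ with
$\bm\sigma^\top\bx_j=\ell_j$, and put $b_l:=(\bm\sigma^\top\bx_l)^2+k_l$ for
$l\in[K]$. Bessel's inequality gives $\sum_lb_l\leq2n$. Clearly, $b_l\geq2$ if
$k_l\geq2$. We claim that $b_l\geq2-2r_l$ if $k_l\leq1$. This is immediate if
$k_l=0$, since then $r_l\geq1$, and also if $k_l=1$ and $r_l\geq1/2$. In the
remaining case, $\alpha:=\norm{\bar\bx_l}$ satisfies $r_l\leq\alpha\leq1$ and
$\alpha^2+r_l^2\geq1$, whence
$(\bm\sigma^\top\bx_l)^2\geq(\alpha-r_l)^2\geq1-2r_l$. It follows that
$b_j\leq2n-2(K-1)+2r'=2(N+r')$, and so
\[
 \ell_j+\sqrt{k_j}\leq\sqrt{2b_j}\leq2\sqrt{N+r'}\leq2\sqrt N+r'.
\]
Summing over both kinds of columns, we obtain
\[
 \psi(\bX)\leq(2\sqrt N+r')(r-r')+(2+r')r'
 =2\sqrt Nr+r'(r+2-2\sqrt N)\leq2\sqrt Nr.\qedhere
\]
\end{proof}

We deduce that
\begin{equation}\label{eq:gap}
 J^\star\leq J(\bX)+\tfrac12\sqrt N\Delta^2\,\rdc(\bX)
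 \quad\text{for all }\bX\in\Fcal.
\end{equation}
For $r\leq2(\sqrt N-1)$, this follows from Lemmas~\ref{lem:round} and
\ref{lem:compare}. For larger $r$, we have $N-1\leq2\sqrt N(\sqrt N-1)\leq\sqrt Nr$.
A partition into $K-1$ singletons and one cluster $C$ of size $N$ has cost
$\frac1{2N}\sum_{i,i'\in C}\norm{\ba_i-\ba_{i'}}^2\leq\frac12(N-1)\Delta^2$.
Together with $J(\bX)\geq0$, this again gives \eqref{eq:gap}.

If $\tau>\frac12\sqrt N\Delta^2$, then \eqref{eq:gap} shows that
$J+\tau\rdc>J^\star$ on $\Fcal\setminus\Xcal$. Since $\rdc=0$ on $\Xcal$, the first
assertion of Theorem~\ref{thm:dc} follows.

\section{Worst-Case Instances}\label{sec:worst}
In this section, we complete the proofs by constructing instances for the lower
bounds. We use the fact that $\rdc(\bX)$ is at most the sum of the absolute entries
of $\bX$ outside any given $n$ positions.

\subsection{Error Bound Constant}
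Let $\bX$ be block diagonal, with one block $\bI_{K-2}$ and one block of size
$(N+1)\times2$. For $N=1$, take the latter to be the rotation by $\pi/4$. Then
$\bX\in\Fcal$, $\rdc(\bX)=\sqrt2$, and $\dist(\bX,\Xcal)^2=4-2\sqrt2>2\gamma^2$.

For $N\geq2$, take the block $[\bu,\ \by/\norm{\by}]$, where
\[
 \bu:=\big(\cos\tfrac\pi8,\sin\tfrac\pi8,0,\ldots,0\big)^\top,\qquad
 \by:=\one-(\one^\top\bu)\bu=\big(\tfrac{1-\sqrt2}2,\tfrac12,1,\ldots,1\big)^\top.
\]
Then $\bX\in\Fcal$ and $\norm{\by}^2=N-1/\sqrt2$. The matrix has $n+2$ nonzero
entries, so $\rdc(\bX)\leq(|y_1|+|y_2|)/\norm{\by}=1/(\sqrt2\norm{\by})$. For every
set $C$, we have $\chi(\bu,C)\leq\cos(\pi/8)$, and hence
$\omega(\bu,C)^2\geq\gamma^2/2$. Since $y_2=1/2$ and $y_3=1$, the squared distance
from $\by$ to any multiple of an indicator vector is at least $1/8$. Thus
$\omega(\by/\norm{\by},C)^2\geq1/(8\norm{\by}^2)$ for every $C$. It follows that
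\[
 \kappa(n,K)^2\geq2\norm{\by}^2\Big(\frac{\gamma^2}2+\frac1{8\norm{\by}^2}\Big)
 =\gamma^2N-\frac{\gamma^2}{\sqrt2}+\frac14>\gamma^2N.
\]
This completes the proof of Theorem~\ref{thm:eb}.\qed

\subsection{Penalty Thresholds}
Let $N\geq2$, $m:=\lfloor\sqrt N\rfloor$, $M:=N-m\geq m$, and $k:=m+1$. Let
$\bv_1=\bm0,\bv_2,\ldots,\bv_K$ be the vertices of a regular simplex with unit
edges. The data consist of $M$ copies of $\bv_1$, $m$ copies of $\bv_2$, the
midpoint $\bv_2/2$, and one copy of each remaining vertex. There are $n$ samples,
and $\Delta=1$.

Group the copies of each vertex $\bv_j$ into a cluster $C_j$, and put the midpoint
in $C_2$. This partition has cost $m/(4(m+1))<1/4$, and it is optimal. Indeed, a
cluster containing two distinct vertices costs at least $1/2$. If there is no such
cluster, then only the assignment of the midpoint is free. Putting it in $C_1$
costs $M/(4(M+1))$, and putting it in $C_j$ with $j\geq3$ costs $3/8$.

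Let $\bb:=\one_{C_2}/\sqrt k$ and $\bm g:=(\one_{\{i\}}-\one_{\{i'\}})/\sqrt2$,
where $\ba_i=\bv_2$ and $\ba_{i'}=\bv_2/2$. Define $\bX(\phi)$ by
\[
 \bx_1:=\frac{\one_{C_1}+\sqrt k\sin\phi\,(\sin\phi\,\bb-\cos\phi\,\bm g)}
 {\sqrt{M+k\sin^2\phi}},\qquad
 \bx_2:=\cos\phi\,\bb+\sin\phi\,\bm g,\qquad
 \bx_j:=\one_{C_j}\quad(j\geq3).
\]
These columns are orthonormal, and the numerator of $\bx_1$ equals
$\one_{C_1\cup C_2}-\sqrt k\cos\phi\,\bx_2$. Hence $\bX(\phi)\in\Fcal$, and $\bX(0)$
solves \eqref{eq:km}. We have $\norm{\bA^\top\bx_1}=\mathcal O(\phi)$ and
$\bA^\top\bx_2=\big(\frac{k-1/2}{\sqrt k}\cos\phi+\frac1{2\sqrt2}\sin\phi\big)\bv_2$.
As $\phi\downarrow0$,
\[
 \fkm(\bX(\phi))=\fkm(\bX(0))-\frac{k-1/2}{\sqrt{2k}}\,\phi+\mathcal O(\phi^2),
 \qquad \rdc(\bX(\phi))\leq\sqrt{\frac{2k}{M}}\,\phi+\mathcal O(\phi^2),
\]
where the second bound counts the entries outside the support of $\bX(0)$.
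Therefore $\bX(0)$ is not a local minimizer of \eqref{eq:dc} whenever
$\tau<\frac12\sqrt M(1-\frac1{2k})$. Since $M\geq N-\sqrt N$ and $k>\sqrt N$,
\[
 M\Big(1-\frac1{2k}\Big)^2>(N-\sqrt N)\Big(1-\frac1{\sqrt N}\Big)=(\sqrt N-1)^2.
\]
This proves the second assertion of Theorem~\ref{thm:dc}. For small $\phi$,
Lemma~\ref{lem:compare} gives $\psi(\bX(\phi))\leq2\sqrt N\rdc(\bX(\phi))$. The
same curve thus decreases the objective of \eqref{eq:cvx} whenever
$2\sqrt N\tau\leq\frac12(\sqrt N-1)$, which proves the second assertion of
Theorem~\ref{thm:cvx}.\qed

\medskip
In summary, the best error bound constant for the Riemannian DC model of K-means
is $\gamma\sqrt{n-K+1}+\mathcal O(1)$, its worst-case penalty threshold lies within
$\Delta^2/2$ of $\sqrt{n-K+1}\,\Delta^2/2$, and a convex penalty is already exact
above $\Delta^2/4$. These guarantees concern global minimizers. They do not assert
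that the critical points found by a local method, such as the RADA-DC algorithm of
\cite{xu}, correspond to partitions.

\end{document}
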